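# Local Differential Privacy for Evolving Data with Hidden Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph, Roth, Ullman and Waggoner showed how to track a population mean under local differential privacy when users form large subgroups whose distributions rarely change. Later protocols need no subgroups and have error about $\sqrt{k/(\varepsilon^2 n)}$ after $k$ changes, which is optimal in the worst case. This leaves open what structure shared among users is worth.

We show that it is worth a polynomial factor, even when no two users are alike. We measure structure by a *width*, which records how well the users' trajectories fit a linear model in which nobody has high leverage. A single protocol, told nothing about the structure, attains the minimax error of every width class up to a polylogarithmic factor in $\varepsilon$ and a sampling term. For example, if users' means vary Lipschitz-continuously along a hidden ordering, the privacy error falls to about $1/(\varepsilon\sqrt n)+k/(\varepsilon^2 n)$. The matching lower bounds allow full interaction. We also prove that protocols whose users ignore the analyst cannot obtain any such improvement.

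## 1 Introduction

A locally private system that collects a statistic every day must make one privacy budget last for years. Joseph, Roth, Ullman and Waggoner [14] proposed paying for changes in the data instead of for collections. In their model, $n$ users belong to hidden subgroups of size at least $L$. In each of $T$ epochs, every user draws $\ell$ bits from their subgroup's distribution.

Write $N=\varepsilon^2 n$. Up to logarithms, their protocol THRESH keeps error $\alpha=\ell^{-1/2}$ through

$$k\approx \sqrt N\,\min(L/n,\ \alpha)$$

changes. The subgroups let it notice a change, because a whole subgroup votes for an update together.

Subsequent work made the subgroups look dispensable. For Boolean data, tree-based protocols reach error $\tilde O(\sqrt{k/N})$ with no relation among users [11, 19]. These protocols still pay for a fresh measurement after every change.

When users are related, that payment may be avoidable. Today's values may be nearly a fixed linear combination of values from earlier days, whose averages have already been measured. The difficulty is that nobody knows the combination. Each user sees only one trajectory, and the analyst sees none. The relation must be learned privately, in real time, and more cheaply than the measurement it replaces. This paper determines how much can be saved in this way.

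### 1.1 Our Results and Techniques

We let every user $i$ have their own mean $\mu_i^t$ in epoch $t$. We track the average $p^t$ of the vector $\mu^t\in[0,1]^n$, which changes in at most $k$ epochs.

An orthogonal projection $P$ on $\mathbb R^n$ is *$\kappa$-incoherent* if every leverage score satisfies $P_{ii}\le\kappa/n$. The *width* of the population is the nonincreasing function

$$w(\kappa)=\min_{P\ \kappa\text{-incoherent}}\ \max_{t}\ \|\mu^t-P\mu^t\|_\infty .$$

Taking $P=0$ shows that $w\le1$. Three examples illustrate the definition.

- **Subgroups.** Averaging within subgroups of size at least $L$ is an $(n/L)$-incoherent projection, so $w(n/L)=0$.
- **Hidden factors.** Suppose $\mu_i^t=u_i\cdot \theta^t$ for vectors $u_i$ spanning $\mathbb R^d$. Then $w(\kappa)=0$ at $\kappa=\max_i u_i^\top(\frac1n\sum_j u_ju_j^\top)^{-1}u_i$. This is $O(d)$ for a large uniform sample from the unit cube.
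- **A hidden ordering.** Suppose the users can be ordered so that $|\mu_i^t-\mu_j^t|\le(|i-j|/n)^b$ in every epoch. Averaging over consecutive runs gives $w(\kappa)\le(2/\kappa)^b$.

The error is governed by

$$R_\varepsilon(w)=\max\left\{\frac1{\varepsilon\sqrt n},\ \ \sup_{1\le\kappa\le\min(k,K)}\frac{w(\kappa)\sqrt\kappa}{\varepsilon\sqrt n},\ \ \frac{w(K)}{K}\right\},\qquad K=\varepsilon\sqrt{n/k}. \tag{1}$$

The middle term is the cost of weighing $\kappa$ kinds of user once. The last term is the effect of a minority of $n/K$ users, too small for its $k$ changes to be followed.

**Theorem 1.1 (Protocol, informal version of Theorem 4.2).** *There is an $\varepsilon$-locally private protocol that is not given $w$ and, with high probability, has error $\tilde O(\ell^{-1/2})+3R_{\varepsilon/\mathrm{polylog}}(w)$ in every epoch.*

**Theorem 1.2 (Lower bound, informal version of Theorem 5.1).** *Let $\omega$ be any nonincreasing function into $[0,1]$ with $\omega(4)=1$. Every $\varepsilon$-locally private protocol has error $\Omega(R_{40\varepsilon}(\omega))$ on some population with $w\le\omega$. When $T\ge N$, error $\Omega(\ell^{-1/2})$ is also necessary.*

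The table evaluates these bounds for $k\le N$, omitting logarithms and the sampling term.

| Class of populations | Minimax error |
|---|---|
| Unrestricted | $\sqrt{k/N}$ |
| $w(\kappa)\lesssim1/\kappa$ | $N^{-1/2}+k/N$ |
| $w(\kappa)\lesssim\kappa^{-b}$ | $k^{\max(0,\,1/2-b)}N^{-1/2}+(k/N)^{(1+b)/2}$ |
| Linear model with leverage at most $1/L$, where $L<n/4$ | $\sqrt{\min(k,n/L)/N}$ if $k\ll\varepsilon^2L^2/n$, and $\sqrt{k/N}$ if $k\gg\varepsilon^2L^2/n$ |

In the second row, $\sqrt N$ changes cost as little as one. The error there is $N^{-1/2}$, where the previous rate gives $N^{-1/4}$.

The last row includes the model of [14]. For $\alpha\gtrsim\ell^{-1/2}+1/(\varepsilon\sqrt L)$, the optimal number of changes is about $N\max(L/n,\alpha)^2$. Thus the bound for THRESH can be squared and its minimum replaced by a maximum, and it can be improved no further. The same guarantee holds with no subgroups at all, provided the leverage is at most $1/L$.

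**Theorem 1.3 (Feedback is necessary, informal version of Theorem 5.2).** *If users' messages do not depend on what the analyst has learned, the error is $\Omega(\sqrt{k/N})$ even for two subgroups of size at least $n/4$.*

Our main tool is an online private whitening of the users' trajectories. It lets the analyst express each new epoch through a few earlier ones, at every scale of accuracy at once.

### 1.2 Related Work

Erlingsson et al. [11] adapted tree aggregation [9] to local tracking. Ohrimenko, Wirth and Wu [19] improved their error to $O(\log T\sqrt{k\log(T/\delta)/N})$, and Zhou et al. [23] proved a nearly matching worst-case lower bound. These protocols count changes per user, which is more permissive than our count, and they lose fewer logarithms. They use no feedback, so Theorem 1.3 applies to them. Kent, Berrett and Yu [16] study static local estimation with many samples per user, including mixtures with separated components.

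Recursive private preconditioning is due to Kamath, Li, Singhal and Ullman [15], and our iteration is a triangular form of the one in CoinPress [3]. That work, like work on unknown subspaces and anisotropic data [6, 21], uses a trusted curator who holds complete vectors. Factorization mechanisms [10], their online version [18] and chaining mechanisms [4] exploit the structure of a *public* query matrix. Our matrix is the private data itself.

We also use privacy filters [12, 20], the determinant potential from linear bandits [1], and Lepski's method [17]. Our lower bounds combine information contraction [7] with the product structure of interactive transcripts [8, 13]. The $n^{-1/2}$ bound that we need is known [2, 5], and the $\ell^{-1/2}$ bound follows the idea behind selection lower bounds [22]. We include short proofs of both.

## 2 Local Differential Privacy

We use the interactive definition from [14]. The users and an analyst exchange messages, and a user may speak any number of times. Transcripts take countably many values and include the analyst's outputs.

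**Definition 2.1.** A protocol is *$\varepsilon$-locally private* if, for every user and every behavior of the other parties, replacing that user's entire input changes the probability of any set of their message sequences by a factor of at most $e^\varepsilon$.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $1\le k\le T$.

## 3 Overview: The SPAN Algorithm

In each epoch $t\in[T]$, user $i$ receives $\ell$ bits with average $x_i^t$. All bits are independent, with means fixed in advance. Put $\mu_i^t=\mathbb E x_i^t$ and $p^t=\operatorname{avg}(\mu^t)$, where $\operatorname{avg}$ averages over users. Epoch $t$ is a *change* if $t=1$ or $\mu^t\ne\mu^{t-1}$. The analyst must publish $\tilde p^t$ before epoch $t+1$ begins.

For a vector $c$ indexed by epochs, write

$$Xc=\sum_t c_tx^t\in\mathbb R^n,\qquad \|c\|_\sigma^2=\operatorname{avg}\big((Xc)^2\big)+\sigma^2\|c\|_2^2 .$$

Let $e_t$ be the standard basis vector, so that $Xe_t=x^t$.

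**Voting.** Like THRESH, SPAN recomputes its estimate only in *update* epochs, which the users select by voting. Incoherence takes the place of unanimous subgroups. If fewer than $n/(2K)$ users notice a change, the mean has moved by only $O(w(K)/K)$ beyond sampling error.

**Whitening.** Given a list of $J$ epochs, the analyst learns coordinates in which $\|\cdot\|_\sigma$ is nearly Euclidean. If $w(J)\lesssim\sigma$, every user's vector has length $O(\sqrt J)$ in these coordinates. One measurement of the mean vector then estimates $\operatorname{avg}(Xc)$ with error $\tilde O(\sqrt{J/N})\,\|c\|_\sigma$. All changes of coordinates are lower triangular, so appending an epoch never invalidates an earlier report.

**Chaining.** For each level $h$, the analyst keeps $\tilde O(2^h)$ epochs that predict all updates to accuracy $\sigma_h$. The difference between consecutive predictions has small norm and short support, so it is cheap to estimate. Only the residual of the finest prediction pays the factor $\sqrt{k/N}$.

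## 4 SPAN: Details and Guarantees

### 4.1 The SPAN Algorithm

Let $C_0$ be a sufficiently large absolute constant, and set

$$\Lambda=\lceil\log_2(2nT/\delta)\rceil,\quad s=\sqrt{2\Lambda/\ell},\quad a=\frac{\varepsilon}{24\sqrt\Lambda},\quad \varepsilon'=\frac{\varepsilon}{C_0\Lambda^4}.$$

In this section and Appendix B, $K=\varepsilon'\sqrt{n/k}$. If $K<1$, the protocol always outputs $0$. Otherwise let $H\ge0$ be the least integer with $2^H\ge\min(k,K)$.

A *query* asks each user for a number $q_i$ computed from their data so far. Every query belongs to a *channel*, which has a radius $\rho$ and a budget share $\beta\le1$. Each user keeps one counter per channel and one further number $Z$, all initially zero.

> **Algorithm 1. Local subroutine: RESPOND**
>
> 1. If adding $q_i^2$ would take the channel's counter above $\rho^2$, replace $q_i$ by $0$. Add $q_i^2$ to the counter.
> 2. Set $u=a\sqrt\beta\,q_i/\rho$.
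> 3. If $|Z|>\varepsilon/4$, reset $u=0$.
> 4. Publish a random sign $Y_i$ with mean $u$, and add $\ln(1+uY_i)$ to $Z$.

The *answer* to the query is $\rho\operatorname{avg}(Y)/(a\sqrt\beta)$.

The next subroutine holds a growing list of at most $J$ epochs. Let $x_i$ be user $i$'s vector of averages on that list, and let $D=3\Lambda$.

> **Algorithm 2. Analyst subroutine: WHITEN$(J,\sigma,\beta)$**
>
> 1. Set $A_0=(J+\sigma^2)^{-1/2}I$.
> 2. For $r=0,\dots,D-1$:
>    - On a channel of radius $2J$ and share $\beta/(2D)$, query the entries of $(A_rx_i)(A_rx_i)^\top$ on and below the diagonal. Let $G_r$ be the symmetric matrix of answers.
>    - Compute the Cholesky factorization $C_rC_r^\top=G_r+\sigma^2A_rA_r^\top+\frac14I$. Set $A_{r+1}=C_r^{-1}A_r$.
> 3. On a *mean channel* of radius $\sqrt{2J}$ and share $\beta/2$, query the entries of $A_Dx_i$. Let $\hat z$ be the vector of answers.
> 4. Provide $U=A_D^{-1}A_D^{-\top}$ and the function $\mathrm{EVAL}(c)=c^\top A_D^{-1}\hat z$.

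Each entry is queried only once. Indeed, taking a leading principal block commutes with Cholesky factorization, and with products and inverses of lower triangular matrices. Appending an epoch therefore preserves all existing entries. Only the new row at each stage and the new coordinate of $\hat z$ need queries, and these use the same channels as before.

The third subroutine takes a guess $W\ge1$. It uses

$$\sigma_h=W2^{-h/2}\ \ (h<H),\qquad \sigma_H=W/\sqrt k,\qquad J_h=5\cdot2^h\Lambda .$$

It keeps sets of epochs $B_0,\dots,B_H$, initially empty. For each $h$ it keeps a *level instance* WHITEN$(J_h,\sigma_h,1/(3\Lambda^2))$. It divides the updates into consecutive *blocks* of $2^H$.

> **Algorithm 3. Analyst subroutine: CHAIN$(W)$, at update $t$**
>
> 1. If $t$ begins a block, start a new *block instance* WHITEN$(J_H,\sigma_H,2^H/(6k\Lambda))$ on $B_0\cup\dots\cup B_H$.
> 2. Append $t$ to the block instance, and obtain its matrix $U$.
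> 3. For $h=0,\dots,H$:
>    - Put $Q_h(c)=c^\top Uc+(\sigma_h^2-\sigma_H^2)\|c\|_2^2$.
>    - Let $c_h$ minimize $Q_h(e_t-c)$ over $c$ supported on $B_h$.
>    - If the minimum exceeds $24\sigma_h^2$, add $t$ to $B_h$ and reset $c_h=e_t$.
>    - If $t\in B_0\cup\dots\cup B_h$, append $t$ to level instance $h$.
> 4. With $c_{-1}=0$, compute
> $$\hat p_W=\sum_{h=0}^H\mathrm{EVAL}_h(c_h-c_{h-1})+\mathrm{EVAL}_{\rm block}(e_t-c_H).$$
> 5. Return the interval $\hat p_W\pm W/(4K\sqrt k)$.

If a list would exceed its capacity or a Cholesky factorization fails, that guess stops and returns $\mathbb R$ from then on. SPAN runs the guesses $W=1,2,4,\dots$, ending with the first that is at least $\sqrt k$.

> **Algorithm 4. Global algorithm: SPAN, in epoch $t$**
>
> 1. Let $f$ be the last update before $t$. User $i$ privately sets $v_i^t=1$ if $|x_i^{t'}-x_i^f|>2s$ for some $t'\in(f,t]$, and $v_i^t=0$ otherwise. Take $v_i^0=v_i^1=0$.
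> 2. For every $2^j$ dividing $t$, query $v_i^t-v_i^{t-2^j}$. All such queries use one channel of radius $\sqrt{2k\Lambda}$ and share $1/3$. Let $\hat v^t$ be the sum of the answers over the dyadic decomposition of $(0,t]$.
> 3. Declare an update if $t=1$, or if $\hat v^t\ge1/(4K)$ and fewer than $k$ updates have occurred.
> 4. At an update, run CHAIN for every guess. Find the least guess $W$ for which the intervals of all guesses $W'\ge W$ have a common point, and publish such a point as $\tilde p^t$.
> 5. In other epochs, publish $\tilde p^t=\tilde p^{t-1}$.

**Theorem 4.1.** *SPAN is $\varepsilon$-locally private.*

*Proof sketch.* The number $Z$ is the log-likelihood ratio between a user's messages and fair coin flips. It never leaves $[-\varepsilon/2,\varepsilon/2]$. Appendix A gives the proof. ∎

### 4.2 Accuracy Guarantee

**Theorem 4.2.** *On every population with width $w$ and at most $k$ changes, with probability at least $1-\delta$, SPAN satisfies*

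$$\max_{t\le T}|\tilde p^t-p^t|\le 10\sqrt{2\Lambda/\ell}+3R_{\varepsilon'}(w).$$

*Proof sketch.* For a large enough guess, each stage of WHITEN halves the excess of its quadratic form over the true one. Each addition to $B_h$ multiplies a determinant by at least $8$, and small width limits that determinant. The sets therefore stay small. Every term in $\hat p_W$ then has error $\tilde O(W/\sqrt N)$. Intersecting the intervals does nearly as well as the best guess, and the votes control the drift between updates. Appendix B gives the proof. ∎

Three remarks are in order. First, privacy requires no assumption on the data. Second, SPAN uses polynomially many arithmetic operations, and its queries can be batched into $O(\Lambda)$ rounds per update and one round in other epochs. Third, we have not optimized the logarithms, and we do not claim that the sampling term is optimal when $T<N$.

## 5 Matching Lower Bounds

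### 5.1 Setting Overview

A protocol is *$\alpha$-accurate* on a population if $\max_t|\tilde p^t-p^t|\le\alpha$ with probability at least $0.9$. In this section $k\le N$, and $n$ exceeds an absolute constant. All implied constants are absolute.

### 5.2 Interactive Protocols

**Theorem 5.1.** *Let $\omega:(0,\infty)\to[0,1]$ be nonincreasing with $\omega(4)=1$. Suppose an $\varepsilon$-locally private protocol is $\alpha$-accurate on every population with $w\le\omega$ and at most $k$ changes. Then, for any epoch length $\ell$,*

$$\alpha=\Omega\big(R_{40\varepsilon}(\omega)\big).$$

*If $T\ge N$ and $k\ge3$, then also $\alpha=\Omega(\ell^{-1/2})$.*

*Proof sketch.* For the first two terms of (1), subgroups follow known orthogonal trajectories and their sizes are slightly perturbed. For the last term, a small subgroup follows a random trajectory with more entropy than the transcript can reveal. Appendix C gives the proof. ∎

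The condition $\omega(4)=1$ ensures that the class contains two large, unrelated subgroups. Every hard instance consists of subgroups. With $\omega(\kappa)=\mathbf 1[\kappa<n/L]$ and $L<n/4$, those subgroups have size at least $L$, so the bound holds within the model of [14]. The minority instance has rank one, which shows that low rank without incoherence gives no improvement.

### 5.3 Protocols Without Feedback

A protocol is *feedback-free* if each user's messages through epoch $t$ depend only on that user's data through epoch $t$, private coins, and public coins chosen in advance.

**Theorem 5.2.** *Suppose a feedback-free $\varepsilon$-locally private protocol is $\alpha$-accurate on every population with at most $k$ changes and two subgroups of size at least $n/4$. Then $\alpha=\Omega(\sqrt{k/N})$.*

*Proof sketch.* The subgroups follow the same random trajectory and separate at a random time. No user can see the separation, so users must spread their budgets over all $k$ possible times. Appendix D gives the proof. ∎

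On these populations SPAN has error $\tilde O(\ell^{-1/2}+N^{-1/2})$ for every $k\le N/\mathrm{polylog}(nT/\delta)$.

## A Missing Proofs from Section 4.1

**Proof of Theorem 4.1.** Fix a user and the strategies and coins of all other parties. The next query, and whether there is one, is then determined by the user's earlier messages.

We always have $|u|\le a$, so one message changes $Z$ by at most $2a\le\varepsilon/4$. Once $|Z|>\varepsilon/4$, it stops changing. Hence $|Z|\le\varepsilon/2$ throughout.

On any input, a complete message sequence $y_1,\dots,y_m$ has probability

$$\prod_j\frac{1+u_jy_j}{2}=2^{-m}e^{Z}\in\big[2^{-m}e^{-\varepsilon/2},\ 2^{-m}e^{\varepsilon/2}\big].$$

The probabilities on two inputs thus differ by a factor of at most $e^\varepsilon$. Averaging over the fixed coins completes the proof. ∎

## B Missing Proofs from Section 4.2

A $\kappa$-incoherent projection has rank $\operatorname{tr}P\le\kappa$ and entries $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}\le\kappa/n$. If $K<1$, only $P=0$ is $K$-incoherent. Then $p^t\le w(K)\le w(K)/K$ and the theorem holds. From now on assume $K\ge1$.

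We record some consequences of the parameters. We have $2^\Lambda\ge4T$ and $2^H\le2\min(k,K)$. There are at most $\Lambda$ guesses, at most $\Lambda$ levels, and at most $2k/2^H$ blocks. The voting channel, the level instances and the block instances therefore each have total share at most $1/3$. Also $\sigma_0\ge\dots\ge\sigma_H\ge k^{-1/2}$. Put

$$\tau=\frac1{a\sqrt n}=\frac{24}{C_0\Lambda^{7/2}K\sqrt k}. \tag{2}$$

Call an event *rare* if it has probability at most $2e^{-4\Lambda}$. A variable $V$ is $\nu$-subgaussian if $\mathbb Ee^{\lambda V}\le e^{\lambda^2\nu^2/2}$ for all $\lambda$. In that case $|V|>3\nu\sqrt\Lambda$ is rare.

We analyze the *ideal execution*, which omits step 3 of RESPOND. Under the natural coupling, it agrees with the real execution as long as every $|Z|$ stays at most $\varepsilon/4$.

**Lemma B.1.** *For each user in the ideal execution, it is rare that $|Z|$ ever exceeds $\varepsilon/4$.*

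*Proof.* The counters and shares ensure $\sum_j u_j^2\le a^2$. For $|u|\le1/2$ and a sign $Y$,

$$0\le\ln(1+uY)-u(Y-u)\le u^2 .$$

So $Z$ is within $a^2\le\varepsilon/8$ of the martingale $M=\sum_ju_j(Y_j-u_j)$. By Hoeffding's lemma, $\exp(\lambda M-\lambda^2\sum_ju_j^2/2)$ is a supermartingale. The maximal inequality shows that $\max|M|>3a\sqrt\Lambda=\varepsilon/8$ is rare. ∎

The *noise* of a query is its answer minus $\operatorname{avg}(q)$, where $q$ is taken after step 1 of RESPOND. Given the data and the past, it is $(\tau\rho/\sqrt\beta)$-subgaussian. Assign zero noise to queries that are never asked. Iterated conditioning then shows that a combination of one channel's noises with fixed coefficients $y$ is $(\tau\rho\|y\|_2/\sqrt\beta)$-subgaussian.

Call a guess $W$ *valid* if, for each $h\le H$, some $2^h$-incoherent projection $P_h$ satisfies $\|x^t-P_hx^t\|_\infty\le\sigma_h$ for all $t$. Validity depends only on the data and is preserved when $W$ increases. The largest guess is always valid, with $P_h=0$.

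**Lemma B.2.** *Outside $2nT\Lambda$ rare events, $\|x^t-\mu^t\|_\infty\le s$ for all $t$, and the least valid guess $W^*$ satisfies*

$$\frac{W^*}{2K\sqrt k}\le R_{\varepsilon'}(w)+s .$$

*Proof.* If $\|y\|_2\le1$, Hoeffding's inequality makes $|y\cdot(x^t-\mu^t)|>s$ rare. Apply this to the coordinate vectors and to the rows of $I-P_h$, where $P_h$ attains $w(2^h)$. This gives the first claim, together with $\|x^t-P_hx^t\|_\infty\le w(2^h)+s$. Consequently,

$$W^*\le2\max\Big\{1,\ \max_{h<H}\,(w(2^h)+s)2^{h/2},\ (w(2^H)+s)\sqrt k\Big\}.$$

For $h<H$ we have $2^h<\min(k,K)$, and $w(2^H)\le w(\min(k,K))$. Divide by $2K\sqrt k=2\varepsilon'\sqrt n$ and compare with (1). The terms containing $s$ contribute at most $s/K\le s$. ∎

Now fix the data. The next lemma shows that whitening succeeds for valid guesses.

**Lemma B.3.** *Consider an instance WHITEN$(J,\sigma,\beta)$ of a valid guess. Outside $D$ rare events, the following hold whenever its list has at most $J$ epochs. No query is replaced by zero, all Cholesky factorizations exist, and every $c$ supported on the list satisfies*

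$$\|c\|_\sigma^2\le c^\top Uc\le3\|c\|_\sigma^2 .$$

*Proof.* Let $E_r$ be the symmetric noise matrix of stage $r$, padded with zeros to size $J\times J$. Its channel has subgaussian parameter $\nu$, where $\nu^2=24\tau^2J^2\Lambda/\beta$. Every instance has $5\Lambda\le J\le5\cdot2^H\Lambda$ and $\beta\ge2^H/(6k\Lambda^2)$. By (2),

$$\nu^2J=O(\tau^24^Hk\Lambda^6)=O(C_0^{-2}).$$

For a fixed unit vector $y$, the variable $y^\top E_ry$ is $\sqrt2\nu$-subgaussian. The sphere has a $1/4$-net of size at most $9^J$, and $\|E_r\|$ is at most twice the maximum of $|y^\top E_ry|$ on that net. Thus

$$\Pr[\|E_r\|>1/4]\le2\cdot9^Je^{-1/(256\nu^2)},$$

which is rare for large $C_0$. Assume $\|E_r\|\le1/4$ for every $r$. The same bound holds for all leading blocks.

Fix the current list, and restrict $E_r$ to it. Put $S=\operatorname{avg}(x_ix_i^\top)+\sigma^2I$, so that $c^\top Sc=\|c\|_\sigma^2$. Validity supplies a $J$-incoherent $P$ with residuals at most $\sigma$. For every $c$ on the list,

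$$|c\cdot x_i|\le|(PXc)_i|+|((I-P)Xc)_i|\le\sqrt{J\operatorname{avg}((Xc)^2)}+\sigma\sqrt J\|c\|_2\le\sqrt{2J}\,\|c\|_\sigma .$$

Equivalently, every user has $x_i^\top S^{-1}x_i\le2J$.

Put $U_r=A_r^{-1}A_r^{-\top}$. We prove $U_r\succeq S$ by induction on $r$. It holds for $U_0=(J+\sigma^2)I$. If it holds for $r$, then

$$\|A_rx_i\|_2^2=x_i^\top U_r^{-1}x_i\le2J .$$

The squares of the queries at stage $r$ sum to at most $\|A_rx_i\|_2^4\le(2J)^2$, so none is replaced. The matrix to be factored is therefore $A_rSA_r^\top+E_r+\frac14I$, which is positive definite. Moreover,

$$U_{r+1}=S+A_r^{-1}\big(E_r+\tfrac14I\big)A_r^{-\top},\qquad\text{so}\qquad S\preceq U_{r+1}\preceq S+\tfrac12U_r .$$

This completes the induction. At $r=D$ it gives $\|A_Dx_i\|_2^2\le2J$, so the mean channel also stays within its radius.

Finally, $2^D\ge16k^2\Lambda\ge1+J/\sigma^2$. Hence $U_D\preceq2S+2^{-D}U_0\preceq2S+\sigma^2I\preceq3S$. ∎

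**Lemma B.4.** *In the setting of Lemma B.3, each call to EVAL satisfies, outside one further rare event,*

$$|\mathrm{EVAL}(c)-\operatorname{avg}(Xc)|\le11\tau\sqrt{J\Lambda/\beta}\ \|c\|_\sigma .$$

*Proof.* In the ideal execution, messages on mean channels influence no query and no bias $u$. Condition on all other messages. This fixes $c$, $A_D$ and the events of Lemma B.3. The mean-channel messages remain independent with their prescribed means.

The error is $(A_D^{-\top}c)\cdot\zeta$, where $\zeta$ has independent $2\tau\sqrt{J/\beta}$-subgaussian entries. Since $\|A_D^{-\top}c\|_2^2=c^\top Uc\le3\|c\|_\sigma^2$, the claim follows from $6\sqrt3<11$. ∎

We next check that the lists never overflow.

**Lemma B.5.** *For a valid guess, outside the rare events of Lemma B.3, CHAIN never stops. At every update $t$ and level $h$,*

$$|B_h|\le2^{h+1}\Lambda\qquad\text{and}\qquad\|e_t-c_h\|_{\sigma_h}\le5\sigma_h .$$

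*Proof.* We use induction over updates. By the earlier size bounds, the current block instance holds at most $4\cdot2^H\Lambda+2^H\le J_H$ epochs, including all members of the sets $B_h$. Lemma B.3 gives

$$\|c\|_{\sigma_h}^2\le Q_h(c)\le3\|c\|_{\sigma_h}^2 .$$

The bound on $e_t-c_h$ follows. Moreover, whenever $t$ is added to $B_h$, every $c$ supported on the previous $B_h$ has $\|e_t-c\|_{\sigma_h}^2>8\sigma_h^2$.

Let $X_B$ have columns $x^{t'}$ for $t'\in B_h$, and let $\Sigma=X_B^\top X_B/(n\sigma_h^2)$. By the Schur complement formula, adding $t$ multiplies $\det(I+\Sigma)$ by $\min_c\|e_t-c\|_{\sigma_h}^2/\sigma_h^2$. Therefore $\det(I+\Sigma)\ge8^{|B_h|}$.

Split $\Sigma=M+F$, where

$$M=\frac{X_B^\top P_hX_B}{n\sigma_h^2},\qquad F=\frac{X_B^\top(I-P_h)X_B}{n\sigma_h^2}.$$

Both matrices are positive semidefinite. The first has rank at most $2^h$ and norm at most $|B_h|/\sigma_h^2\le k^2$. The second has trace at most $|B_h|$, by validity. Hence

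$$8^{|B_h|}\le\det(I+M)\,e^{\operatorname{tr}((I+M)^{-1}F)}\le(1+k^2)^{2^h}e^{|B_h|}.$$

Since $\ln8>2$, we get $|B_h|\le2^h\ln(1+k^2)\le2^{h+1}\Lambda$. Level instance $h$ thus holds at most $4\cdot2^h\Lambda\le J_h$ epochs, which completes the induction. ∎

**Lemma B.6.** *Outside the preceding rare events, every update $t$ satisfies $|\tilde p^t-p^t|\le R_{\varepsilon'}(w)+2s$.*

*Proof.* Fix a valid guess. For $1\le h\le H$, Lemma B.5 and $\sigma_h\le\sigma_{h-1}$ give

$$\|c_h-c_{h-1}\|_{\sigma_h}\le10\sigma_{h-1}\le15W2^{-h/2}.$$

The final bound also holds at $h=0$, because $\|c_0\|_{\sigma_0}\le1+6\sigma_0\le7W$.

By Lemma B.4, each level contributes error $O(\tau\Lambda^2W)$. The block instance has $J/\beta=30k\Lambda^2$ and evaluates a vector of norm at most $5W/\sqrt k$. It contributes $O(\tau\Lambda^{3/2}W)$. The evaluated vectors sum to $e_t$. By (2), for large $C_0$,

$$|\hat p_W-\operatorname{avg}(x^t)|=O(\tau\Lambda^3W)\le\frac{W}{4K\sqrt k}.$$

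Thus the intervals of all guesses $W\ge W^*$ contain $\operatorname{avg}(x^t)$. The published point therefore lies in the interval of $W^*$, and is within $W^*/(2K\sqrt k)$ of $\operatorname{avg}(x^t)$. Both parts of Lemma B.2 now give the claim. ∎

It remains to handle the epochs between updates.

**Lemma B.7.** *Outside $T$ further rare events, if $t$ is not an update and $f$ is the last update before it, then $|p^t-p^f|\le8s+2w(K)/K$.*

*Proof.* There are at most $k$ updates, so each sequence $v_i^t$ changes at most $2k$ times. At each of at most $\Lambda$ dyadic scales, a user thus has at most $2k$ nonzero queries, each of magnitude one. No voting query is replaced.

It follows that $\hat v^t-\operatorname{avg}(v^t)$ is $\tau\Lambda\sqrt{6k}$-subgaussian. By (2), outside a rare event its magnitude is less than $1/(4K)$.

If $\hat v^t\ge1/(4K)$, some user has $v_i^t=1$. Since all sampling errors are at most $s$, there is a change in $(f,t]$. Every proposed update can thus be charged to its own change, and the limit of $k$ updates never blocks one.

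So if $t$ is not an update, then $\operatorname{avg}(v^t)\le1/(2K)$. Put $g=\mu^t-\mu^f$. Users with $v_i^t=0$ have $|g_i|\le4s$. If $P$ attains $w(K)$, then

$$\|g\|_\infty\le\|Pg\|_\infty+2w(K)\le K\operatorname{avg}(|g|)+2w(K).$$

Combining these bounds,

$$\operatorname{avg}(|g|)\le4s+\frac{K\operatorname{avg}(|g|)+2w(K)}{2K}.$$

Rearranging gives $\operatorname{avg}(|g|)\le8s+2w(K)/K$. ∎

**Proof of Theorem 4.2.** Lemmas B.1, B.2, B.3, B.4 and B.7 exclude at most $n$, $2nT\Lambda$, $6T\Lambda^3$, $2T\Lambda^2$ and $T$ rare events, respectively. Their total probability is at most $24nT\Lambda^3e^{-4\Lambda}\le\delta$. Outside them, the real and ideal executions agree. Lemmas B.6 and B.7 then bound every error by $10s+3R_{\varepsilon'}(w)$. ∎

## C Missing Proofs from Section 5.2

Let $\Pi_{\mathcal P}$ be the law of the transcript when users' inputs are drawn independently from $\mathcal P$. An input may include a hidden type that the user does not read.

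**Lemma C.1.** *Every $\varepsilon$-locally private protocol satisfies the following.*

*(a) $\mathrm{KL}(\Pi_{\mathcal P}\|\Pi_{\mathcal Q})\le16N\,\mathrm{TV}(\mathcal P,\mathcal Q)^2$.*

*(b) Suppose $d\mathcal Q_t/d\mathcal P=1+\phi_t$ for $t\in[M]$, where the $\phi_t$ are orthogonal in $L_2(\mathcal P)$ and $\mathbb E_{\mathcal P}\phi_t^2\le\chi$. Then $\mathrm{KL}(\Pi_{\mathcal P}\|\Pi_{\mathcal Q_t})\le4N\chi/M$ for some $t$.*

*Proof.* On inputs $\xi_1,\dots,\xi_n$, a transcript $\pi$ has probability $q_0(\pi)\prod_iq_i(\pi,\xi_i)$. Here $q_i$ is the probability that user $i$ sends their messages in $\pi$ when all other parties replay theirs. Definition 2.1 gives $q_i(\pi,\xi)\le e^\varepsilon q_i(\pi,\xi')$. Hence, for every possible $\pi$, the function

$$f_{i,\pi}(\xi)=\frac{q_i(\pi,\xi)}{\mathbb E_{\mathcal P}\,q_i(\pi,\cdot)}-1$$

has $\mathcal P$-mean zero and takes values in $[e^{-\varepsilon}-1,e^\varepsilon-1]\subseteq[-2\varepsilon,2\varepsilon]$.

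Put $a_i(\pi)=\mathbb E_{\mathcal Q}f_{i,\pi}$, so that $\Pi_{\mathcal Q}/\Pi_{\mathcal P}=\prod_i(1+a_i)$. The factor $1+a_i$ is the likelihood ratio when only user $i$ switches to $\mathcal Q$. Thus $\mathbb E_{\Pi_{\mathcal P}}a_i=0$. Since $-\ln(1+y)\le-y+y^2$ for $y\ge e^{-1}-1$,

$$\mathrm{KL}(\Pi_{\mathcal P}\|\Pi_{\mathcal Q})\le\sum_i\mathbb E_{\Pi_{\mathcal P}}a_i^2 .$$

Part (a) follows from $|a_i|\le4\varepsilon\,\mathrm{TV}(\mathcal P,\mathcal Q)$. For part (b), Bessel's inequality gives $\sum_t(\mathbb E_{\mathcal P}f_{i,\pi}\phi_t)^2\le4\varepsilon^2\chi$ for every $i$ and $\pi$. Sum over users and average over $t$. ∎

Our instances draw users' types at random, while $p^t$ is the mean of the realized population. The next lemma accounts for that difference.

**Lemma C.2.** *Let a protocol satisfy the hypothesis of Theorem 5.1 or 5.2. Let $\mathcal P,\mathcal Q$ be type distributions with means in $[0,\sigma]$, each producing a population in the promised class with probability at least $0.99$. Suppose that, for some $t$, the two expectations of $p^t$ differ by $\sigma\theta/2$, and the two laws of $\tilde p^t$ have KL divergence at most $1/50$ in one direction. Then $\alpha=\Omega(\sigma\theta)$.*

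*Proof.* We first show that $\alpha=\Omega(n^{-1/2})$. Give each user the constant mean $0$ or $1$, uniformly and independently. With probability at least $0.99$, both subgroups have size at least $n/4$, and the population is in the class.

By the factorization above, the types are independent given the transcript. Each equals $1$ with conditional probability between $1/(1+e)$ and $e/(1+e)$. The Berry–Esseen theorem gives

$$0.89\le\Pr[|p^1-\tilde p^1|\le\alpha]=O(\alpha\sqrt n+n^{-1/2}).$$

This proves the preliminary claim, and hence the lemma when $\theta<40/\sqrt n$.

Otherwise $\operatorname{Var}(p^t)\le\sigma^2/(4n)$, so Chebyshev's inequality puts $p^t$ within $\sigma\theta/8$ of its expectation with probability at least $0.99$. If $\alpha<\sigma\theta/8$, then under each distribution $|\tilde p^t-\mathbb Ep^t|<\sigma\theta/4$ with probability at least $0.88$. These two intervals are disjoint. Pinsker's inequality bounds the total variation distance by $0.1$, a contradiction. ∎

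**Proof of Theorem 5.1.** Here $K=40\sqrt{N/k}$. We use one observation throughout. Suppose a population has subgroups of size at least $n/\kappa$ and all means in $[0,\omega(\kappa)]$. Then $w\le\omega$, as one sees by using $P=0$ below $\kappa$ and subgroup averaging from $\kappa$ onward.

*Unknown subgroup sizes.* Let $m$ be a power of two with $2\le m\le\min(k+1,\sqrt n)$. Let $h_1,\dots,h_{m-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $m$. Put $\sigma=\omega(2m)$ and $\theta=\sqrt{m/N}/20\le0.1$.

Type $j\in[m]$ has mean $\sigma(1+h_t(j))/2$ in epoch $t\le m-1$, and does not change afterward. Let $\mathcal P$ be uniform on types, and let $\mathcal Q_t(j)=(1+\theta h_t(j))/m$. Under each distribution, a Chernoff bound gives every type at least $n/(2m)$ users with probability at least $0.99$.

By Lemma C.1(b), some $t$ has divergence at most $4N\theta^2/(m-1)\le1/50$. The expectations of $p^t$ differ by $\sigma\theta/2$. Lemma C.2 yields

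$$\alpha=\Omega\big(\omega(2m)\sqrt{m/N}\big).$$

Taking $m=2$ covers the first term of (1), and the middle term for $\kappa<4$. If $4\le\kappa\le\min(k,K)$, then $\kappa^3\le kK^2\le1600n$, so $\kappa\le\sqrt n$ for large $n$. Taking the power of two $m\in(\kappa/4,\kappa/2]$ covers the rest of the middle term.

*A small minority.* Put $\gamma=2/K\le1/20$ and $\sigma=\omega(K)$, which we may assume is positive. For $z\in\{0,1\}^k$, define $\mathcal P_z$ as follows. With probability $\gamma$, a user has mean $\sigma z_t$ in epoch $t\le k$ and does not change afterward. Otherwise the user always has mean zero.

Since $\gamma n\ge\sqrt n/20$, both subgroups have size at least $\gamma n/2=n/K$ with probability at least $0.99$. On that event, $p^t=0$ if $z_t=0$, and $p^t\ge\sigma/K$ if $z_t=1$.

Suppose $\alpha<\sigma/(2K)$. Then the transcript determines a uniformly random $z$ with probability at least $0.89$. By Fano's inequality, their mutual information is at least $0.61k-0.35$ nats. By Lemma C.1(a), it is at most

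$$\mathbb E_z\,\mathrm{KL}(\Pi_{\mathcal P_z}\|\Pi_{\mathcal P_0})\le16N\gamma^2=k/25 .$$

These bounds conflict for every $k\ge1$. Hence $\alpha\ge\omega(K)/(2K)$.

*Sampling error.* Under $\mathcal P$, let every bit be fair. Under $\mathcal Q_t$, raise the mean to $(1+\theta)/2$ in epoch $t$ alone, where $\theta=1/(20\sqrt\ell)$. These populations have one subgroup and at most three changes.

Under $\mathcal P$ the functions $\phi_t$ are independent and centered, with second moment $(1+\theta^2)^\ell-1\le1/200$. If $T\ge N$, Lemma C.1(b) and Pinsker's inequality give some $t$ with $\mathrm{TV}(\Pi_{\mathcal P},\Pi_{\mathcal Q_t})\le0.1$. The two values of $p^t$ differ by $\theta/2$, so $\alpha\ge\theta/4$. ∎

## D Missing Proofs from Section 5.3

**Proof of Theorem 5.2.** Fix the public coins and one user. For $z\in\{0,1\}^k$, consider the input whose bits in epoch $t$ all equal $z_t$. Let $q(y\mid z)$ be the law of the user's messages $y=(y_1,\dots,y_k)$, grouped by epoch. Put

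$$g(y,z)=\frac{q(y\mid z)}{q(y\mid0)}\in[e^{-\varepsilon},e^\varepsilon].$$

Draw $Y\sim q(\cdot\mid0)$ and an independent uniform $z$. Define

$$g_t=\mathbb E[g\mid Y_{\le t},z_{\le t}],\qquad \bar g_t=\mathbb E[g\mid Y_{\le t},z_{<t}].$$

The differences $g_t-\bar g_t$ are increments of the martingale that reveals $Y_1,z_1,Y_2,z_2,\dots$ in order. By orthogonality,

$$\sum_{t=1}^k\mathbb E(g_t-\bar g_t)^2\le\mathbb E(g-1)^2\le4\varepsilon^2. \tag{3}$$

Messages do not depend on future data. Therefore $g_t$ is the density of the messages through epoch $t$ on input $z$, relative to input $0$.

Given $t$ and $z_{<t}$, define two types. Both follow $z$ before epoch $t$. From epoch $t$ onward, one has mean $0$ and the other has mean $1$. The second type has probability $1/2$ under $\mathcal P$ and $(1+\theta)/2$ under $\mathcal Q$, where $\theta=\sqrt{k/N}/25$. Under either distribution, the population is in the promised class with probability at least $0.99$.

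The user's messages through epoch $t$ have density $\bar g_t\ge1/e$ under $\mathcal P$. Their density under $\mathcal Q$ differs from this by $\theta|g_t-\bar g_t|$ in absolute value. Bounding KL divergence by $\chi^2$ divergence, this user contributes at most

$$e\,\theta^2\,\mathbb E\big[(g_t-\bar g_t)^2\mid z_{<t}\big]$$

to the divergence of $\mathcal Q$ from $\mathcal P$.

Without feedback, users are independent given the public coins, so their contributions add. Average over those coins, over $z$ and over $t\in[k]$, and apply (3). For some $t$ and $z_{<t}$, the public coins and all messages through epoch $t$ have divergence at most $4eN\theta^2/k<1/50$.

The expectations of $p^t$ differ by $\theta/2$. Lemma C.2 with $\sigma=1$ gives $\alpha=\Omega(\sqrt{k/N})$. ∎
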